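# ERROR ENCLOSURES IN POLYNOMIAL TIME FOR COMPLEMENTARITY PROBLEMS WITH SIGN-NONSINGULAR INTERVAL DATA OF BOUNDED DEPTH

Claude

*Autonomous unpublished manuscript*

□ *Alefeld and Wang enclosed the error of an approximate solution of a nonlinear complementarity problem by a linear interval system that depends on a diagonal scaling. For data with positive diagonal, we show that deciding whether some scaling makes this system regular is co-NP-complete. Every scaling does so exactly when the signed digraph of the data has no positive cycle. In that case we enclose the error to any prescribed accuracy in deterministic polynomial time, provided that the digraph has bounded depth. Depth zero covers all strongly 2-connected digraphs and all planar patterns. Depth one covers their compositions along dominator trees of any height. The mapping is accessed only through evaluations, and the running time depends only on the logarithms of its slope bounds.*

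**Keywords** Error bound; Linear interval system; Nonlinear complementarity problem; Pfaffian graph; Polynomial time; Sign-nonsingular matrix.

**AMS Subject Classification** 90C33; 65G30; 68Q25; 15B35.

## 1. INTRODUCTION

For a mapping $f:\mathbb R^n\to\mathbb R^n$, the problem $NCP(f)$ asks for a vector $x^*$ with

$$x^*\ge0,\qquad f(x^*)\ge0,\qquad (x^*)^Tf(x^*)=0. \tag{1.1}$$

Equivalently, $x^*$ is a zero of $h_\Delta(x):=\min\{x,\Delta f(x)\}$, where $\Delta=diag(\delta_i)$ is any positive diagonal matrix. We write $ALCP(\Phi,M)$ if $f(x)=Mx+(\Phi_i(x_i))$, and $LCP(q,M)$ if $f(x)=Mx+q$.

Computable bounds for the error $\hat x-x^*$ of an approximation $\hat x$ are given in [1, 2, 6], among others. Alefeld and Wang [2] showed that the error solves a linear system whose matrix lies in a known interval matrix $[J]_\Delta$. They proved that $[J]_\Delta$ is regular for H-matrix data and small $\Delta$, showed that regularity can fail for P-matrices, and left the dependence on $\Delta$ open. In their Example 5.1, $[J]_\Delta$ is regular although the data are not of H-matrix type.

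That example belongs to the class for which *every* $\Delta$ works. We shall see that this class consists of the data without positive feedback cycles, which are the sign-nonsingular matrices of qualitative economics [4]. Negative cycles may have arbitrarily large gain, so a single enclosure can exceed the true error by an exponential factor. We therefore ask whether the error can be enclosed sharply at polynomial cost.

Several related results are known. For H-matrix data the problem becomes, after scaling, a contraction problem in the $1$-norm or the maximum norm. Polynomially many evaluations suffice in the maximum norm [7], and recent preprints give polynomial running time in both norms [9, 10]. Interior-point bounds for $LCP(q,M)$ depend on the handicap of $M$ [8], which can be exponential in our class under every scaling (Example 7.3). Kakimura [13] treats linear problems in which the signs of $M$ and $q$ already determine the signs of the solution.

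Our main result is Theorem 6.4. If there is no positive cycle and the digraph has bounded depth, then $x^*$ can be enclosed to accuracy $2^{-\ell}$ in time polynomial in $n$, $\ell$, and the logarithms of the bounds on $f(0)$ and the slopes. The rows of $f$ need not be sparse, separable, or explicitly given. The theorem covers every strongly 2-connected pattern without positive cycles, planar or not. It also covers arbitrarily many levels of such patterns, nested as subsystems that each depend on one outside unknown. We know of no earlier polynomial algorithm for these classes, even in the linear case. The case of unbounded depth is not settled here.

The proof draws on several existing ideas. Counting sign changes by Euler's formula goes back to Cauchy; see [12]. We use Kasteleyn's signing [14] and the structure theorem of Robertson, Seymour, and Thomas [18] and McCuaig [16]. Multiplicative weights are surveyed in [3], and Brouwer's theorem was used to obtain balanced evaluation points in [7]. Doubling the weights of small intervals, as in Theorem 6.3, is taken from Fan and Kim [9].

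Section 2 fixes the notation, and Section 3 treats the dependence on $\Delta$. Section 4 constructs a counting identity, which Section 5 turns into an algorithm for depth zero. Section 6 handles bounded depth. Special cases and concluding remarks follow in Sections 7 and 8.

## 2. PRELIMINARIES AND NOTATIONS

The maximum norm is denoted by $\|\cdot\|$. An interval matrix is *regular* if all its members are nonsingular. A matrix $J$ is a *slope* of $F$ for $x,y$ if $F(x)-F(y)=J(x-y)$.

We assume throughout that

$$f\text{ has a slope in }[M]=[\underline M,\overline M]\text{ for all }x,y\in\mathbb R^n,\qquad \underline m_{ii}>0. \tag{2.1}$$

By integration, the first condition holds if $f$ is continuously differentiable and $f'(x)\in[M]$ for all $x$. The interval matrix of [2] is

$$([J]_\Delta)_{ij}=\begin{cases}[\delta_i\min\{0,\underline m_{ij}\},\ \delta_i\max\{0,\overline m_{ij}\}]& j\ne i,\\ [\min\{1,\delta_i\underline m_{ii}\},\ \max\{1,\delta_i\overline m_{ii}\}]& j=i.\end{cases}$$

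Since $\min\{a,b\}-\min\{a',b'\}$ is a convex combination of $a-a'$ and $b-b'$, the mapping $h_\Delta$ has slopes in $[J]_\Delta$.

The signed digraph $\Gamma([M])$ has vertices $1,\dots,n$. For $i\ne j$ it has an arc $i\to j$ of sign $-1$ if $\overline m_{ij}>0$, and one of sign $+1$ if $\underline m_{ij}<0$. Paths and cycles in digraphs are directed and repeat no vertex. Their sign is the product of the signs of their arcs.

**Definition 2.1.** Let $\Gamma$ be a signed digraph and $K\ge2$. We call $F:\mathbb R^n\to\mathbb R^n$ a *$\Gamma$-map with constant $K$* if for all $x,y$ it has a slope $J$ such that:

1. $|J_{ij}|\le K$ and $J_{ii}\ge1/K$;
2. if $i\neq j$ and $J_{ij}\ne0$, then $\Gamma$ has an arc $i\to j$ of sign $-\operatorname{sgn}J_{ij}$.

It is *strict* if, in addition, $|J_{ij}|\ge1/K$ for every arc $i\to j$.

**Lemma 2.2.** *Let $\Gamma$ have no positive cycle, and let $F$ and $J$ be as above. Then:*

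1. *$\det J\ge K^{-n}$;*
2. *$(J^{-1})_{ij}$ is a nonnegative combination of the signs of the paths from $i$ to $j$;*
3. *$F$ is bijective, and $\|x-y\|\le\kappa(K)\|F(x)-F(y)\|$ with $\kappa(K):=n!K^{2n}$.*

*Proof.* In the Leibniz expansion, a cycle $C$ of a permutation contributes the factor $-\prod_{(i,j)\in C}(-J_{ij})\ge0$. Hence each principal minor is at least the product of its diagonal elements. Statement 2 follows from

$$(J^{-1})_{ij}\det J=\sum_{P:\,i\rightsquigarrow j}\det J[\overline P]\prod_{(a,b)\in P}(-J_{ab}),$$

where $J[\overline P]$ is the principal submatrix on the vertices outside $P$. Cramer's rule gives $\|J^{-1}\|\le\kappa(K)$. Thus $F$ is injective with closed range, and its range is open by invariance of domain. □

Let $\Gamma$ be strongly connected, with no parallel arcs of opposite signs. The second condition is automatic if there is no positive cycle. The *sign matrix* $A$ has $a_{ii}=1$, $a_{ij}=-\operatorname{sgn}(i\to j)$ for arcs, and zeros elsewhere. Put $N(i):=\{j:a_{ij}\ne0\}$. Row $i$ is *uniform* for $s\in\{\pm1\}^n$ if all products $a_{ij}s_j$, $j\in N(i)$, are equal.

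**Lemma 2.3.** *Such a digraph has no positive cycle if and only if every $s$ has a uniform row. In that case, for each $k$ there is a sign vector $u$ with $u_k=1$ whose only uniform row is $k$.*

*Proof.* Row $i$ is not uniform exactly when some arc $i\to j$ has sign $s_is_j$. If this holds for all $i$, these arcs contain a positive cycle. Conversely, we can impose this relation on the arcs of a positive cycle and of a spanning forest directed toward it. For the last statement, impose it on a spanning tree directed toward $k$. □

Let $G(\Gamma)$ be the bipartite graph that joins row $i$ to column $j$ when $i=j$ or $i\to j$ is an arc. A strongly connected digraph is *basic* if $G(\Gamma)$ is planar, or if $\Gamma$ is strongly 2-connected. The latter means that $n\ge3$ and every $\Gamma-v$ is strongly connected.

Fix a root $r$ in a strongly connected digraph. A vertex $v$ *dominates* $k$ if every path from $k$ to $r$ contains $v$. This is the ancestor relation of a tree rooted at $r$, computable in polynomial time [15]. Let $X_v$ consist of $v$ and its descendants, and let $Y_v$ be the set of its children.

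The *piece* $\Gamma_v$ has vertex set $\{v\}\cup Y_v$. It arises by contracting each $X_j$, $j\in Y_v$, to $j$, contracting the complement of $X_v\setminus\{v\}$ to $v$, and deleting loops.

**Definition 2.4.** Basic digraphs have *depth* $0$. For $d\ge1$, a strongly connected digraph has depth at most $d$ if it is basic or has a root such that, for every $v$, either $\Gamma_v$ is basic or $\Gamma_v-v$ has depth at most $d-1$. The depth of an arbitrary digraph is the largest depth of its strong components.

Every digraph has finite depth, and depth one places no bound on the height of the dominator tree. For fixed $d$, the condition can be tested and suitable roots found in polynomial time, by trying all roots recursively.

Mappings are given by an oracle that evaluates them at rational points to a requested accuracy. Running time counts bit operations, including the bits exchanged with the oracle. A class of signed digraphs without positive cycles is *tractable* if the following can be done in time polynomial in $n$ and $\ell$: given a member $\Gamma$ and a $\Gamma$-map $F$ with constant $2^\ell$ and $\|F(0)\|\le2^\ell$, find the zero $z^*$ of $F$ within $2^{-\ell}$.

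**Lemma 2.5.** *For tractability it suffices to solve the following* normalized problem *for every strong component $\Gamma$, in time polynomial in $n$ and $\log K$: given a strict $\Gamma$-map with constant $K$ and $\|z^*\|\le5/8$, find $z^*$ within $1/8$.*

*Proof.* Treat the components in triangular order, each to accuracy $\epsilon$ and with the earlier unknowns fixed. The final residual is at most $nK\epsilon$, so the error is at most $\kappa(K)nK\epsilon$. By Lemma 2.2, all intermediate values have polynomial length. It therefore suffices to treat one component.

Suppose $\|z^*-c\|\le R/2$. Initially this holds for $c=0$ and $R=2^{\ell+1}\kappa(K)$. Put $\theta:=1/(4n\kappa(2K))$ and

$$\tilde F(x):=F(c+Rx)/R+\theta Ax .$$

This is a $\Gamma$-map with constant $2K$, and a strict one with constant $1/\theta$. Its value at $(z^*-c)/R$ has norm at most $n\theta/2$, so its zero is within $1/8$ of that point. The normalized problem for $\tilde F$ therefore locates $z^*$ within $R/4$. Halve $R$ and repeat. □

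## 3. DEPENDENCE ON THE SCALING

**Theorem 3.1.** *Let $\underline m_{ii}>0$ for all $i$, and put $\Delta^*:=diag(1/\overline m_{ii})$.*

1. *If $[J]_\Delta$ is regular for some $\Delta$, then $[J]_{\Delta^*}$ is regular.*
2. *Deciding whether this is the case is co-NP-complete, even for rational point matrices $[M]=M$.*
3. *$[J]_\Delta$ is regular for every $\Delta$ if and only if $\Gamma([M])$ has no positive cycle.*

*Proof.* 1. The off-diagonal entries of $\Delta^{-1}[J]_\Delta$ do not depend on $\Delta$. Its $i$th diagonal entry contains $[\underline m_{ii},\overline m_{ii}]$, with equality for $\Delta^*$.

2\. Regularity of interval matrices is in co-NP [17]. It is NP-complete to decide whether a digraph has a cycle through two given arcs [11]. Give these two arcs the weight $-(2n)^n$ and all other arcs the weight $1/(2n)$. Let $W$ be the weight matrix and $M:=I-W$. Then $\Delta^*=I$, and $[J]_I$ consists of the matrices $I-W'$ with $W'_{ij}$ between $0$ and $W_{ij}$.

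Suppose a cycle contains both arcs. Keeping only that cycle gives $\det(I-W')\le0$. Since $[J]_I$ is convex and contains $I$, it is not regular.

Otherwise, expand $\det(I-W')$ according to the cycles through the two arcs. Each such cycle contributes a nonnegative factor. The remaining factors are principal minors of a strictly diagonally dominant matrix with unit diagonal, and are positive. Hence $\det(I-W')>0$.

3\. Sufficiency follows from Lemma 2.2. Given a positive cycle of length $k$, choose entries $m_{ij}\in[M]_{ij}$ that produce its arcs. For $\Delta=\delta I$, take the member of $[J]_\Delta$ with unit diagonal, entries $\delta m_{ij}$ on the cycle, and zeros elsewhere. Its determinant $1-\delta^k\prod|m_{ij}|$ vanishes for some $\delta>0$. □

## 4. A COUNTING IDENTITY

Lemma 2.3 asserts that a uniform row exists. For basic digraphs we now prove this by an identity that involves only pairs of signs.

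**Definition 4.1.** Let $G$ be a bipartite graph with edge signs $a_{ij}$. A *sign count* is a finite family of polynomials

$$\psi_\nu(s)=\alpha_\nu+\sum_{j<k}\alpha_{\nu jk}s_js_k$$

with coefficients in $\frac14\mathbb Z$. The family has one member $\psi_i$ for each row $i$, and possibly further members. We require, for all sign vectors $s$:

1. $\sum_\nu\psi_\nu(s)=1$;
2. $\psi_i(s)=1$ if row $i$ is uniform, and $\psi_\nu(s)\le0$ in all other cases;
3. each *interaction graph* $\{jk:\alpha_{\nu jk}\ne0\}$ has treewidth at most $6$.

Its *size* $\beta$ is the sum of the absolute values of all coefficients, rounded up.

Multiplying rows or columns by $-1$ is called *switching*. It preserves the existence of a sign count.

A *brace* is a connected bipartite graph in which every matching of at most two edges extends to a perfect matching. A *4-sum* glues two graphs along a common 4-cycle and then deletes some, possibly none, of its edges. We use the following results from [18, statements 1.3 and 3.2 and Sections 7–9]; see also [16].

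**Theorem 4.2.** *If $\Gamma$ is strongly connected and $n\ge2$, then $G(\Gamma)$ is 2-connected. If $\Gamma$ is strongly 2-connected and has no positive cycle, then $G(\Gamma)$ is a brace with a Pfaffian orientation. Such a brace is the Heawood graph or is obtained from planar braces by repeated 4-sums. The construction can be found in polynomial time.*

**Proposition 4.3.** *Let $\Gamma$ be basic and have no positive cycle. In polynomial time one can find a signed digraph $\hat\Gamma\supseteq\Gamma$ on the same vertices, without positive cycles, together with a sign count for $G(\hat\Gamma)$ of size $O(n)$.*

*Proof.* For $n=1$ take $\psi_1=1$. For the Heawood graph, $n=7$ and each row has three entries. Let $\psi_i$ be the indicator that row $i$ is uniform, which has the required quadratic form. Add the polynomial $1-\sum_i\psi_i$, which is nonpositive by Lemma 2.3. The other cases take four steps.

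*Step 1: plane graphs.* Let $G$ be a 2-connected plane bipartite graph with $m$ rows, $m$ columns, $e$ edges, and $\varphi$ faces. Sign its edges so that every bounded face of length $2k$ has sign product $(-1)^{k+1}$ [14]. The outer face then satisfies the same condition, since $e+\varphi$ is even.

A *corner* is an angle at a row $i$ between consecutive edges $ij$ and $ik$. There are $e$ corners, and each lies in one face. Give the corner the value

$$c:=\tfrac12(1-a_{ij}a_{ik}s_js_k)\in\{0,1\}.$$

For rows $i$ and faces $Q$ put

$$\psi_i:=1-\frac12\sum_{\text{corners at }i}c,\qquad \psi_Q:=\frac12-\frac12\sum_{\text{corners in }Q}(1-c).$$

These polynomials sum to $m+\varphi/2-e/2=1$. Around a row that is not uniform there are at least two sign changes, so $\psi_i\le0$. If all $k$ corners of a face had $c=1$, its sign product would be $(-1)^k$. Hence $\psi_Q\le0$. Each interaction graph is contained in a cycle or an edge, so we have a sign count.

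*Step 2: planar braces.* If $G$ is also a brace, two further properties hold:

(a) every 4-cycle has sign product $-1$;

(b) for every row $i$ there is a graph $H_i$ on $N(i)$ of treewidth at most $2$ that contains the interaction graph of $\psi_i$ and every pair of columns lying on a 4-cycle with $i$.

For (a), extend two opposite edges of the 4-cycle to a perfect matching. Put this matching on the diagonal and switch rows to make it positive. The resulting digraph is strongly connected, since $G$ is connected and each edge lies in a perfect matching. By Step 1 and Lemma 2.3 it has no positive cycle. The 4-cycle is one of its 2-cycles, which proves (a).

Property (a) excludes a subgraph $K_{2,3}$, because the signs of its three 4-cycles have product $+1$.

For (b), take the cycle formed by the neighbors of $i$ in their plane order, and add the required pairs as chords. Two crossing chords would give two 4-cycles that cross at $i$. By planarity they would share their second row, producing a $K_{2,3}$. Thus $H_i$ is outerplanar.

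*Step 3: sums.* Carry out the 4-sums without deleting any edges. Suppose that $G_1$ and $G_2$ have sign counts satisfying (a) and (b), and meet in a 4-cycle with rows $p,p'$ and columns $j,k$. By (a), we can switch $G_2$ so that the signs agree on this cycle. For $i\in\{p,p'\}$ put

$$w_i:=\tfrac12(1+a_{ij}a_{ik}s_js_k),\qquad \psi_i:=\psi_i^{(1)}+\psi_i^{(2)}-w_i,$$

and keep all other polynomials. By (a), $w_p+w_{p'}=1$, so the total is again $1$.

If row $i$ is uniform, all three terms in $\psi_i$ equal $1$. If $w_i=0$, the first two are nonpositive. If $w_i=1$ and row $i$ is not uniform, one of the first two is nonpositive and the other is at most $1$. This proves condition 2.

A 4-cycle contained in neither $G_1$ nor $G_2$ would give $p,p'$ or $j,k$ a third common neighbor in $G_1$, which is impossible. So (a) persists. The graphs $H_i^{(1)}$ and $H_i^{(2)}$ meet exactly in the edge $jk$. Their union therefore has treewidth at most $2$, and (b) persists.

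The planar summands have at most $3n$ rows in total, so the size is $O(n)$.

*Step 4: the given signs.* We now have a signed graph containing $G(\Gamma)$, with a sign count. Switch its rows so that the diagonal is positive, and let $\hat\Gamma$ be its digraph. By Lemma 2.3, $\hat\Gamma$ has no positive cycle.

On the arcs of $\Gamma$, the product of the old and new signs is therefore positive along every closed walk. Since $\Gamma$ is strongly connected, this product has the form $\pi_i\pi_j$ with $\pi\in\{\pm1\}^n$. Multiplying row $i$ and column $i$ by $\pi_i$ makes the signs agree. □

## 5. ERROR ESTIMATION FOR BASIC DIGRAPHS

Consider the normalized problem of Lemma 2.5, and put

$$\Lambda:=4nK^2,\qquad \lambda:=\Lambda^{-20n}/8 .$$

A *record* for row $i$ is a pair $(x,\sigma)\in\mathbb R^n\times\{\pm1\}$ with $\sigma F_i(x)>-\lambda/K$ or $\sigma x_i=1$. It *contradicts* a point $z$ if

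$$\sigma a_{ij}(x_j-z_j)<0\quad\text{for all }j\in N(i).$$

The first lemma does not require $\Gamma$ to be basic.

**Lemma 5.1.** *Let $(x^{t,i},\sigma_{t,i})$, $1\le t\le T$, be records for each row $i$. Suppose that every cube in $[-1,1]^n$ of side at least $\lambda$ contains a point contradicted by at least $0.35T$ records. Then, for every $k$, any median of $x_k^{1,k},\dots,x_k^{T,k}$ is within $1/8$ of $z_k^*$.*

*Proof.* For a record of row $i$ put $D:=\max_{j\in N(i)}|x_j-z_j^*|$. The intervals $[\delta,\Lambda\delta)$ with $\delta=\Lambda^{-p}/8$, $1\le p\le20n$, are disjoint. Choose one that contains $D$ for at most $T/20$ records, and call these records exceptional.

Fix $k$, take $u$ from Lemma 2.3, and let $\omega\in\{\pm1\}$. The cube

$$Z_\omega:=\{z:\ \delta\le\omega u_j(z_j^*-z_j)\le2\delta\ \text{ for all }j\}$$

lies in $(-1,1)^n$. Suppose a record $(x,\sigma)$ of row $i$ contradicts $z\in Z_\omega$. Then $\sigma x_i\ne1$. For $j\in N(i)$ put

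$$d_j:=-\sigma a_{ij}(x_j-z_j^*)>\sigma a_{ij}(z_j^*-z_j).$$

Thus $d_j>-2\delta$, and $d_j>\delta$ whenever $\sigma\omega a_{ij}u_j=1$. With a slope $J$ for $x,z^*$,

$$\sum_{j\in N(i)}|J_{ij}|d_j=-\sigma F_i(x)<\delta/K. \tag{5.1}$$

If $D\ge\Lambda\delta$, the left side is at least $\Lambda\delta/K-2nK\delta=2nK\delta$. Hence $D<\Lambda\delta\le1/8$.

If $i\ne k$, row $i$ is not uniform for $u$. Some $d_j$ then exceeds $\delta$, so the record is exceptional. If $i=k$ and $\sigma=\omega$, all $d_j$ exceed $\delta$, contrary to (5.1).

It follows that at least $0.3T$ records of row $k$ have $\sigma=-\omega$ and $D<1/8$. Using both values of $\omega$, at least $0.6T$ of them have $|x_k-z_k^*|<1/8$. □

Now assume that $G(\Gamma)$ has a sign count of size $\beta$. Define the odd polynomials

$$g_i(s):=s_i\psi_i(s),$$

reduced by $s_j^2=1$. For $\sigma=\pm1$ we have $\sigma g_i-\psi_i=(\sigma s_i-1)\psi_i$, and therefore

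$$\sigma g_i(s)-\psi_i(s)\ \begin{cases}=-2&\text{if row $i$ is uniform and }\sigma=-s_i,\\ \ge0&\text{otherwise.}\end{cases} \tag{5.2}$$

This inequality lets us use an evaluation of a row of any length through terms in at most three variables.

Let $\mathcal U$ be the family of nonempty index sets of the monomials $s_U=\prod_{j\in U}s_j$ that occur in the $\psi_\nu$ and $g_i$. Then $|U|\le3$ and $|\mathcal U|\le8\beta$. For each $U$ we maintain a weight function $w_U$ on $[-1,1]^U$, initially $1$. Let $\mu_U$ be the probability measure with density proportional to $w_U$.

Write $s(x,z):=\operatorname{sgn}(x-z)$. For a polynomial $\psi$, let $\langle\psi\rangle(x)$ be obtained by replacing each $s_U$ with

$$m_U(x):=\int s_U(x,z)\,d\mu_U(z).$$

Call $\sigma=\pm1$ *allowed* for $i$ at $x\in[-1,1]^n$ if $|x_i|<1$ or $\sigma=x_i$.

**Algorithm 5.2.** Put $\eta:=1/(40\beta^2)$, and let $T$ be an integer with $1\le T\eta/(240\beta\ln(2/\lambda))\le2$. Repeat the following steps $T$ times.

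1. Find points $x^\nu\in[-1,1]^n$ such that, for all signs $\sigma_i$ allowed for $i$ at $x^i$,
$$\sum_\nu\langle\psi_\nu\rangle(x^\nu)-\sum_i\sigma_i\langle g_i\rangle(x^i)\ge0.9. \tag{5.3}$$
2. If $|x_i^i|=1$, put $\sigma_i:=x_i^i$. Otherwise let $\sigma_i$ be the sign of an approximation of $F_i(x^i)$ with error less than $\lambda/K$, counting zero as positive. Store the record $(x^i,\sigma_i)$.
3. Group the terms of
$$P(z):=1-\sum_\nu\psi_\nu(s(x^\nu,z))+\sum_i\sigma_ig_i(s(x^i,z))$$
by index sets, so that $P(z)=\sum_Up_U(z_U)$. Replace $w_U$ by $w_U(1+\eta p_U)$.

Return the medians of Lemma 5.1.

The constant terms in step 3 cancel, because $\sum_\nu\alpha_\nu=1$ and the $g_i$ are odd. Moreover, $\sum_U\sup|p_U|\le2\beta$.

**Lemma 5.3.** *Each round can be carried out in polynomial time.*

*Proof.* Let $\phi_\nu:=\langle\psi_\nu\rangle$ if $\nu$ is not a row. For rows put

$$\phi_i(x):=\langle\psi_i\rangle(x)-\max_{\sigma\text{ allowed}}\sigma\langle g_i\rangle(x).$$

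We need $\sum_\nu\phi_\nu(x^\nu)\ge0.9$.

The functions $\langle g_i\rangle$ are continuous. By Brouwer's theorem, some $x^\circ$ equals the projection of $x^\circ-(\langle g_i\rangle(x^\circ))_i$ onto $[-1,1]^n$. At this point $\sigma\langle g_i\rangle(x^\circ)\le0$ for all allowed $\sigma$. Since $\sum_\nu\langle\psi_\nu\rangle\equiv1$, we obtain

$$\sum_\nu\phi_\nu(x^\circ)\ge1 .$$

We do not compute $x^\circ$. Its existence shows that it suffices to maximize each $\phi_\nu$ separately and approximately.

Each $w_U$ is piecewise constant on a grid of polynomial size in dimension at most three. The ratio of any two of its values is at most $3^T$. Put $\rho:=1/(160\beta)$. By approximating quantiles, choose on each axis $j$ polynomially many dyadic points of $O(T)$ bits, including $\pm1$. Choose them so that each gap has mass at most $\rho$ under the $j$th marginal of every $\mu_U$ with $j\in U$.

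Round $x^\circ$ to this grid. Each $m_U$ changes by at most $6\rho$, and no set of allowed signs grows. Next round all grid values of the $m_U$ to multiples of $\rho$, and maximize each resulting $\phi_\nu$ over the grid. The sum of the true values at the maximizers is at least $1-2\beta(6\rho+2\rho)=0.9$.

It remains to perform these maximizations. For a row $i$, try each grid value of $x_i$. Every remaining nonconstant term of $\langle\psi_i\rangle$ and $\langle g_i\rangle$ then depends on one vertex or one edge of the interaction graph. The rounded partial sums are multiples of $\rho/4$ of absolute value at most $\beta$, so they take polynomially many values.

Compute a tree decomposition of width at most $6$ [5]. For each bag and each assignment of grid values to it, dynamic programming lists all attainable pairs of partial sums. This gives the maximum in polynomial time. The other $\phi_\nu$ are handled in the same way. Steps 2 and 3 clearly take polynomial time. □

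**Theorem 5.4.** *The signed digraphs of depth zero without positive cycles form a tractable class.*

*Proof.* Replace each strong component by the digraph $\hat\Gamma$ of Proposition 4.3. A $\Gamma$-map is also a $\hat\Gamma$-map. By Lemma 2.5, it suffices to verify the hypothesis of Lemma 5.1 for Algorithm 5.2.

By (5.3), $\sum_U\int p_U\,d\mu_U\le0.1$ in each round. With "av" denoting the Lebesgue average, the final weights therefore satisfy

$$\sum_U\ln\operatorname{av}_{[-1,1]^U}w_U\le0.1\eta T. \tag{5.4}$$

Let $P_t$ be the function $P$ of round $t$. We have $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, and $4\beta^2\eta=0.1$. Hence

$$\sum_U\ln w_U(z_U)\ge\eta\sum_tP_t(z)-0.1\eta T .$$

Let $Z$ be a cube of side at least $\lambda$. By Jensen's inequality, the left side of (5.4) is at least

$$-24\beta\ln(2/\lambda)+\operatorname{av}_Z\sum_U\ln w_U .$$

By the choice of $T$, it follows that $\operatorname{av}_Z\sum_tP_t\le0.3T$.

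Choose $z\in Z$ with $\sum_tP_t(z)\le0.3T$ that shares no coordinate with any point $x^\nu$. By (5.2) and Definition 4.1, $P_t(z)$ is at least $1$ minus twice the number of records of round $t$ that contradict $z$. So at least $0.35T$ records contradict $z$. □

## 6. ERROR ESTIMATION FOR BOUNDED DEPTH

Calling Theorem 5.4 recursively along a dominator tree would multiply the cost at every level. We avoid this by replacing each subtree with a short table.

Let $\Gamma$ be strongly connected, without positive cycles, and with root $r$. By the definition of dominance,

$$\text{every arc that starts in }X_v\setminus\{v\}\text{ ends in }X_v. \tag{6.1}$$

Call $k\in X_v$ an *output* of $v$ if $k=v$, or if there is an arc $i\to k$ with $i\notin X_v\setminus\{v\}$. Let $O_v$ be the set of outputs. If $k\in O_v\cap X_j$ with $j\in Y_v$, then $k\in O_j$.

**Lemma 6.1.** *For $k\in O_v$, all paths from $k$ to $v$ have the same sign $e_v(k)$. Sign the arcs of $\Gamma_v$ as follows, where $j,j'\in Y_v$ are distinct:*

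- *an arc $j\to v$ keeps its sign;*
- *an arc $j\to j'$ arising from $j\to k$ has sign $\operatorname{sgn}(j\to k)\,e_{j'}(k)$;*
- *an arc $v\to j$ arising from $i\to k$ has sign $-e_j(k)e_v(k)$.*

*Then $\Gamma_v$ has no positive cycle. If $k\in O_v\cap X_j$, all paths from $j$ to $v$ in $\Gamma_v$ have sign $e_j(k)e_v(k)$.*

*Proof.* Put $e_v(v)=1$. Let $k\ne v$ be an output, with its arc $i\to k$. By (6.1), every path from $k$ to $v$ stays in $X_v$, and a path from $v$ to $i$ avoids $X_v\setminus\{v\}$. Fix one path of the second kind. Together with $i\to k$, it closes every path of the first kind to a cycle. These cycles are all negative, which proves the first statement.

A path or cycle of $\Gamma_v$ that uses no arc leaving $v$ lifts to one of the same sign in $\Gamma$, by inserting paths inside the disjoint sets $X_{j'}$. So cycles avoiding $v$ are negative. Prefixing a lifted path from $j$ to $v$ with a path from $k$ to $j$ proves the last statement. Hence the cycles through $v$ are negative as well. □

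We return to the normalized problem.

**Lemma 6.2.** *Suppose the digraphs $\Gamma_v-v$ belong to a fixed tractable class. Let $\mu_1,\dots,\mu_n$ be probability measures on $[-1,1]$ with given rational piecewise constant densities bounded by $2^T$. In time polynomial in $n$, $\log K$, $T$, and the length of these data, one can find points $x^1,\dots,x^n$ and closed intervals $I_1,\dots,I_n$ such that*

$$|F_i(x^i)|<\lambda/K,\qquad x_k^i\in I_k\ \ (k\in N(i)),\qquad \sum_k\mu_k(I_k)\le\frac1{20}.$$

*Proof.* Put $\rho:=1/(40n^2)$, $L_v:=(2nK)^{2(|X_v|-1)}$, and $L:=(2nK)^{2n}$. Let $\tau$ be the largest power of two with $\tau<\lambda/K$ and $8nL2^T\tau\le\rho$.

Working upward in the tree, we construct piecewise linear maps $\gamma_v:\mathbb R\to\mathbb R^{O_v}$ with nodes in $[-1,1]$, including $\pm1$. Once the children of $v$ have been treated, define a point $\xi^v(t,y)$ for $t\in\mathbb R$ and $y\in\mathbb R^{Y_v}$ by

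$$\xi^v_v:=t,\qquad \xi^v_k:=\gamma_{j,k}(y_j)\quad(j\in Y_v,\ k\in O_j).$$

Its other coordinates are zero. They do not occur in any $F_j$ with $j\in Y_v$. The tables will have three properties.

(T1) $\gamma_{v,v}(t)=t$, and each $e_v(k)\gamma_{v,k}$ is nondecreasing with Lipschitz constant $L_v$.

(T2) On each interval into which the nodes divide $\mathbb R$, the range of $\gamma_{v,k}$ has $\mu_k$-mass at most $\rho$.

(T3) For each node $t$, a vector $y$ is stored with $|F_j(\xi^v(t,y))|\le\tau$ for $j\in Y_v$, and $|\gamma_{v,k}(t)-\xi_k^v(t,y)|\le\tau$ for $k\in O_v$.

*The system for one piece.* Let $b:=|Y_v|\ge1$, and consider

$$F_j(\xi^v(t,y))=0,\qquad j\in Y_v. \tag{6.2}$$

By (T1) and Lemma 6.1, its off-diagonal slopes have the signs prescribed by $\Gamma_v$. An arc $j\to k$ with $k\in X_j$ lies on a negative cycle in $X_j$, so it adds a nonnegative term to the $j$th diagonal slope. The diagonal slopes are thus at least $1/K$, and the entries in column $j$ are at most $nKL_j$ in absolute value.

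For fixed $t$, the left side of (6.2) is therefore a $(\Gamma_v-v)$-map with constant $nKL$. Evaluating it takes one evaluation of $F$ and a look at the tables of the children. Its zero $y(t)$ can consequently be approximated in polynomial time.

Put $\gamma^\circ_k(t):=\xi_k^v(t,y(t))$ for $k\in O_v$. By Lemmas 2.2(2) and 6.1, $e_v(k)\gamma_k^\circ$ is nondecreasing. By Cramer's rule and Lemma 2.2(1), whose proof uses only the lower diagonal bound $1/K$, the function $y_j$ has Lipschitz constant at most

$$b!\,K^{b+1}\prod_{j'\ne j}(nKL_{j'})\le(nK)^{2b}\prod_{j'\ne j}L_{j'} .$$

So $\gamma^\circ$ has Lipschitz constant at most $L_v/2$. For a leaf we simply put $\gamma^\circ_v(t):=t$.

*The table.* For an interval $I$ put

$$m(I):=\sum_{k\in O_v}\mu_k(\gamma_k^\circ(I)).$$

By monotonicity, $m$ is additive and has total at most $n$. From endpoint values accurate to $\tau$, it can be computed within $\rho/4$.

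Starting from $[-1,1]$, bisect every interval whose computed mass exceeds $\rho/2$. At most $4n/\rho$ intervals of each length are split. None of length $\tau$ is split, since its mass is at most $\rho/8$. This gives polynomially many nodes, and each final interval has mass at most $3\rho/4$.

At each node, store a vector $y$ for which $\xi^v(t,y)$ is within $\tau^2/2$ of $\xi^v(t,y(t))$. For $k\ne v$, store dyadic approximations of $\gamma_k^\circ(t)$ with the same accuracy. Make them monotone by taking running maxima or minima, which preserves the accuracy. Interpolate linearly and extend by constants outside $[-1,1]$. The Lipschitz constant grows by at most $\tau$, and (T1)–(T3) follow.

The precision is the same at all levels. By Lemma 2.2, the logarithm of the largest stored value grows by only a polynomial amount per level. All tables are therefore built in polynomial time.

*The points.* As above, the scalar function $t\mapsto F_r(\gamma_r(t))$ has slopes at least $1/K$. By bisection, find $t_r$ at which its absolute value is at most $\tau$. Put $x^r:=\gamma_r(t_r)$, with zeros in the remaining coordinates.

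Now descend the tree. Given $t_v$, let $\hat t_v$ be a node bounding the interval that contains it, and let $y$ be the vector stored there. For $j\in Y_v$ put $t_j:=y_j$ and $x^j:=\xi^v(\hat t_v,y)$. By (T3), $|F_j(x^j)|\le\tau$.

Fix $k$. The vertices having $k$ as an output form a path $k=v_0,v_1,\dots,v_p$ toward the root of the tree. Every coordinate $x_k^i$ with $k\in N(i)$ occurs in the sequence

$$\hat t_k,\quad \gamma_{v_0,k}(t_{v_0}),\quad\dots,\quad\gamma_{v_p,k}(t_{v_p}).$$

By (T2) and (T3), consecutive members span an interval of $\mu_k$-mass at most $\rho+2^T\tau\le2\rho$. Their convex hull $I_k$ has mass at most $2n\rho$, and the assertion follows. □

**Theorem 6.3.** *For every fixed $d$, the signed digraphs of depth at most $d$ without positive cycles form a tractable class.*

*Proof.* We use induction on $d$, starting from Theorem 5.4. Consider the normalized problem for a strong component that is not basic, and choose a root as in Definition 2.4.

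If $\Gamma_v$ is basic, a $(\Gamma_v-v)$-map becomes a $\Gamma_v$-map on adjoining the component $x_v$, and Theorem 5.4 applies. Otherwise the induction hypothesis applies to $\Gamma_v-v$. Hence Lemma 6.2 is available.

Start with weights $w_k\equiv1$ on $[-1,1]$, and let $T$ be an integer with $7n\ln(2/\lambda)\le T\le14n\ln(2/\lambda)$. In each of $T$ rounds, apply Lemma 6.2 to the normalized weights and double $w_k$ on $I_k$. At the end,

$$\sum_k\ln\operatorname{av}_{[-1,1]}w_k\le T/20 .$$

For a cube $Z$ of side at least $\lambda$, Jensen's inequality gives

$$\operatorname{av}_Z\sum_k\ln w_k(z_k)\le T/20+n\ln(2/\lambda)\le T/5 .$$

Since $1/(5\ln2)<0.3$, there is a point $z\in Z$ such that, in at least $0.7T$ rounds, $z_k\notin I_k$ for all $k$.

In such a round, let $s_k$ be the common sign of the numbers in $I_k-z_k$. By Lemma 2.3, some row $i$ is uniform for $s$. Then $(x^i,-s_i)$ contradicts $z$.

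Both $(x^i,1)$ and $(x^i,-1)$ are records. Storing both gives $2T$ records per row, and at least $0.35\cdot2T$ of all records contradict $z$. Lemma 5.1 completes the proof. □

**Theorem 6.4.** *Fix $d$. Let $f$ satisfy (2.1), and suppose that $\Gamma([M])$ has no positive cycle and has depth at most $d$. Let $\ell\ge1$ be an integer with*

$$\underline m_{ii}\ge2^{-\ell},\qquad |\underline m_{ij}|,\ |\overline m_{ij}|\le2^\ell,\qquad \|f(0)\|\le2^\ell .$$

*Then $NCP(f)$ has a unique solution $x^*$. A deterministic algorithm computes an interval vector $[x]\ni x^*$ of radius $2^{-\ell}$, using a number of bit operations and approximate evaluations of $f$ that is polynomial in $n$ and $\ell$. For every $\hat x$, the interval vector $\hat x-[x]$ encloses the error with the same radius.*

*Proof.* The mapping $h_I$ is a $\Gamma([M])$-map with constant $2^\ell$, and $\|h_I(0)\|\le2^\ell$. Apply Lemma 2.2 and Theorem 6.3. □

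**Remark 6.5.** It suffices to know (2.1) on a rational box $\mathcal D\ni x^*$. Let $\Pi$ be the projection onto $\mathcal D$, and replace $f$ by $f(\Pi x)+x-\Pi x$. This mapping has slopes in $[J]_I$, which has the same signed digraph, and $x^*$ remains a solution.

## 7. THE SPECIAL CASES $ALCP(\Phi,M)$ AND $LCP(q,M)$

**Corollary 7.1.** *Fix $d$. Let $M$ be rational with positive diagonal, and let $\Gamma(M)$ have no positive cycle and depth at most $d$.*

1. *Suppose the $\Phi_i$ are nondecreasing with Lipschitz constant $2^\ell$, and $\|\Phi(0)\|\le2^\ell$. Then the solution of $ALCP(\Phi,M)$ can be enclosed within $2^{-\ell}$ in time polynomial in $\ell$ and the length of $M$.*
2. *For rational $q$, $LCP(q,M)$ can be solved exactly in polynomial time.*

*Proof.* The diagonal term $\Phi$ does not change the digraph, so Theorem 6.4 applies. In the linear case, the nonzero components of $x^*$ solve a nonsingular principal subsystem. They are rationals of polynomial length and can be recovered by continued fractions. □

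**Example 7.2.** The matrix $\begin{pmatrix}1&-4\\5&7\end{pmatrix}$ of [2, Example 5.1] has one negative cycle and depth zero.

For a family of depth at most one, take any rooted tree. Draw a positive arc from each vertex to its parent, and negative arcs to all its descendants. Every cycle has exactly one negative arc, and each $\Gamma_v-v$ has no arcs. If the tree is a path, we obtain full Hessenberg patterns. Thus depth one permits dense rows and arbitrarily large complete bipartite subgraphs in $G(\Gamma)$.

**Example 7.3.** Let $M=I+tC$, where $C$ is the cyclic permutation matrix of order three and $t>2$. Its only cycle is negative, and it is not an H-matrix.

The handicap of a matrix $B$ is the least $\chi\ge0$ such that

$$x^TBx+4\chi\sum_i\max\{0,x_i(Bx)_i\}\ge0\quad\text{for all }x.$$

It is invariant under positive diagonal congruence, so it suffices to consider row scalings $B=diag(\delta_i)M$. Some cyclically consecutive pair has $\delta_i\ge\delta_{i+1}$. Taking $x_i=-t/2$, $x_{i+1}=1$, and the third component zero gives $\chi\ge t^2/16-1/4$. This is exponential in the length of $t$, whereas the bound of Corollary 7.1 is polynomial in $\log t$.

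## 8. CONCLUDING REMARKS

We have characterized the data for which the interval system of [2] is regular under every scaling. For such data of bounded depth, the error can be enclosed to any accuracy in polynomial time. Three limitations remain.

- The degree of the polynomial depends on the depth. We have not proved a single polynomial bound for all digraphs without positive cycles. Section 6 handles any nesting of subsystems that depend on one outside unknown. It does not handle unrestricted nesting of subsystems that depend on many outside unknowns and return one.
- Algorithm 5.2 has a high polynomial degree and has not been implemented. The result concerns complexity and makes no claim about practical speed.
- The data for which only some scaling gives a regular system include both the H-matrices and the class studied here. Recognizing them is co-NP-complete by Theorem 3.1. Whether their complementarity problems can be solved in polynomial time is left open.

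## REFERENCES

1. G.E. Alefeld, X. Chen, and F.A. Potra (2002). Numerical validation of solutions of complementarity problems: The nonlinear case. *Numer. Math.* 92:1–16.
2. G. Alefeld and Z. Wang (2008). Error estimation for nonlinear complementarity problems via linear systems with interval data. *Numer. Funct. Anal. Optim.* 29:243–267.
3. S. Arora, E. Hazan, and S. Kale (2012). The multiplicative weights update method: A meta-algorithm and applications. *Theory Comput.* 8:121–164.
4. L. Bassett, J. Maybee, and J. Quirk (1968). Qualitative economics and the scope of the correspondence principle. *Econometrica* 36:544–563.
5. H.L. Bodlaender (1996). A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.* 25:1305–1317.
6. X. Chen and S. Xiang (2006). Computation of error bounds for P-matrix linear complementarity problems. *Math. Prog., Ser. A* 106:513–525.
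7. Xi Chen, Y. Li, and M. Yannakakis (2025). Computing a fixed point of contraction maps in polynomial queries. *J. ACM* 72(4), Article 25.
8. M. E.-Nagy and L.A. Végh (2026). Handicap reduction for linear complementarity problems. arXiv:2605.10701.
9. C. Fan and J. Kim (2026). Polynomial-time fixed-point computation in every fixed $\ell_p$ norm. arXiv:2612.20066.
10. J. Fearnley (2026). How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217.
11. S. Fortune, J. Hopcroft, and J. Wyllie (1980). The directed subgraph homeomorphism problem. *Theoret. Comput. Sci.* 10:111–121.
12. S.J. Gortler, C. Gotsman, and D. Thurston (2006). Discrete one-forms on meshes and applications to 3D mesh parameterization. *Comput. Aided Geom. Design* 23:83–112.
13. N. Kakimura (2008). Sign-solvable linear complementarity problems. *Linear Algebra Appl.* 429:606–616.
14. P.W. Kasteleyn (1963). Dimer statistics and phase transitions. *J. Math. Phys.* 4:287–293.
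15. T. Lengauer and R.E. Tarjan (1979). A fast algorithm for finding dominators in a flowgraph. *ACM Trans. Program. Lang. Syst.* 1:121–141.
16. W. McCuaig (2004). Pólya's permanent problem. *Electron. J. Combin.* 11:R79.
17. S. Poljak and J. Rohn (1993). Checking robust nonsingularity is NP-hard. *Math. Control Signals Systems* 6:1–9.
18. N. Robertson, P.D. Seymour, and R. Thomas (1999). Permanents, Pfaffian orientations, and even directed circuits. *Ann. of Math.* 150:929–975.
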